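\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.2in,9.2in}]{geometry}
\usepackage[comma,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\I{\mathbb{I}}
\def\dS{\mathbb{S}}
\def\dP{\mathbb{P}}
\def\dG{\mathbb{G}}
\def\dT{\mathbb{T}}
\def\dV{\mathbb{V}}
\def\cC{\mathcal{C}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\cV{\mathcal{V}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title[Critical sampling rates for GOU goodness-of-fit tests]{Critical sampling rates for residual goodness-of-fit tests of generalized Ornstein-Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

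\begin{abstract}
A generalized Ornstein-Uhlenbeck model is fitted to about $T^\delta$ observations of an ergodic periodic diffusion on $[0,T]$, and the residuals are tested for normality. We show that every smooth drift has a critical exponent $\delta_*\in\{3/2,4/3,5/4,\ldots\}\cup\{1\}$. Below it, the Kolmogorov-Smirnov test is consistent. Above it, after a negligible perturbation of the estimator, no normality test has limiting power greater than its level. At $\delta_*$, we find the limit experiment and the best test. The exponent is larger than $1$ for every nonlinear polynomial drift, but it can be arbitrarily close to $1$ when a seasonal term is omitted.
\end{abstract}

\maketitle

\section{Introduction}

Generalized Ornstein-Uhlenbeck (GOU) processes are diffusions with constant volatility and drift $\mu^\top\varphi(t)-ax$, where $\varphi$ is a known periodic basis \citep{DFK}. \citet{LNR} monitor their parameters sequentially, starting from a historical sample of $N=\lfloor T^\delta\rfloor$ equally spaced observations on $[0,T]$, with $\delta>2$. To check the model on that sample, they apply the Kolmogorov-Smirnov and Cram\'er-von Mises statistics to the least squares residuals, and they obtain the same null limits as for a Gaussian sample with estimated mean and variance. Since it is the drift that is being monitored, one would like this check to reject a wrong drift. We therefore ask: \emph{for which drifts and which sampling rates does the empirical distribution of the residuals reveal that the process is not GOU?}

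The answer depends on an integer $r\ge3$, possibly infinite, which we call the order of the drift. Let $\Delta=T/N$. If $N\Delta^r\to\infty$, the Kolmogorov-Smirnov test rejects with probability tending to one. If $N\Delta^r\to0$, the sorted standardized residuals are close in total variation to a sorted standardized Gaussian sample, provided that the estimator is perturbed by a vanishing fraction of its standard error. No other statistic of their empirical distribution can then do better. If $N\Delta^r\to1$, the limit experiment is a Gaussian shift, and the best test uses an explicit combination of the first $r$ sample moments. In particular, in the whole range $\delta>2$, the limiting power of the tests of \citet{LNR} against any drift considered here equals their level. Against a nonlinear polynomial drift, the Kolmogorov-Smirnov test becomes consistent when enough observations are discarded.

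Residual empirical processes of diffusions were studied by \citet{LW}. \citet{LM} proved that a Jarque-Bera test is valid when $N\Delta^2\to0$ and is consistent against jumps. These papers treat particular statistics under a correctly specified drift. Tests designed for the drift, such as the one of \citet{MNN}, keep each residual paired with the state of the process. Our bound for all tests starts from the likelihood ratio averaged over permutations, a device which \citet{Lockhart}, following \v{C}ibisov, applied to contiguous alternatives. \citet{HNW} compared a shuffled sample of independent variables with an i.i.d.\ sample, without assuming contiguity. Our residuals are dependent and contain estimated parameters, and we need the limit of the likelihood ratio, so we proceed differently. We show that the gradient of the averaged likelihood ratio is nearly tangent to finitely many sample moments, we compute its components in those directions, and we apply a Poincar\'e inequality. To our knowledge, the critical exponents and the limit experiment are new.

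The model and its best GOU approximation are introduced in Section~\ref{sec:model}, and the residuals and the order of a drift in Section~\ref{sec:res}. The main results are stated in Section~\ref{sec:main}, and three examples are computed in Section~\ref{sec:ex}. The proofs of the general results are in the appendices.

\section{Parameter estimation under a misspecified drift}\label{sec:model}

We write $|\cdot|$ for the Euclidean norm, $\I$ for an indicator, $\Phi$ for the standard Gaussian distribution function, and $C,c$ for positive constants whose values may change. The monic Hermite polynomials $H_k$ satisfy $H_k'=kH_{k-1}$ and $wH_k(w)-H_k'(w)=H_{k+1}(w)$. Let $\cP$ be the set of smooth functions $f(t,x)$, $1$-periodic in $t$, such that $f$ and each of its derivatives is bounded by a polynomial in $|x|$. The observed process solves
\begin{equation}\label{sde}
dX_t=b(t,X_t)\,dt+\sigma\,dB_t,\qquad X_0=x_0\in\R .
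\end{equation}
Standardized residuals are unchanged when $X$ is divided by $\sigma$, so we take $\sigma=1$. The tests do not use this value.

\begin{assumption}\label{A1}
$b\in\cP$ and $xb(t,x)\le C-cx^2$.
\end{assumption}

\begin{assumption}\label{A2}
The functions $\varphi_1\equiv1,\varphi_2,\ldots,\varphi_p$ are smooth, $1$-periodic and orthonormal in $L^2[0,1]$.
\end{assumption}

Set $z(t,x)=(\varphi_1(t),\ldots,\varphi_p(t),-x)^\top$. The GOU hypothesis is that $b=\theta^\top z$ for some $\theta=(\mu^\top,a)^\top$ with $a>0$.

Let $\cL=\partial_t+b\,\partial_x+\frac12\partial_x^2$. For even $q$, we have $\cL x^q\le C-cx^q$, so the solution does not explode and $E[X_t^q\mid X_s=x]\le C(1+x^q)$ for $t\ge s$. By Girsanov's formula, the transition density over one period is bounded below on compact sets. These are the Lyapunov and minorization conditions of Harris' theorem \citep[Theorem~1.2]{HM} for the chain $(X_n)$. Hence there is a $1$-periodic family of laws $\pi_t$, with positive densities and finite moments, such that
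\begin{equation}\label{harris}
\big|E[f(X_t)\mid X_s=x]-\pi_t(f)\big|\le Ce^{-c(t-s)}(1+x^q)\quad\text{whenever } |f(x)|\le1+x^q .
\end{equation}
For $f\in\cP$, put $\av f=\int_0^1\pi_t(f(t,\cdot))\,dt$. It\^o's formula gives $\frac d{dt}\pi_t(f)=\pi_t(\cL f)$, so $t\mapsto\pi_t(f)$ is smooth and $\av{\cL f}=0$. The parameter of the best GOU approximation and the neglected part of the drift are
\[
\theta_0=(\mu_0^\top,a_0)^\top=\Sigma^{-1}\av{zb},\qquad g=b-\theta_0^\top z,\qquad\text{where }\Sigma=\av{zz^\top}.
\]
We require this approximation to be mean-reverting.

\begin{assumption}\label{A3}
$a_0>0$.
\end{assumption}

\begin{remark}\label{rem:a}
Let $h(t)$ be the mean of $\pi_t$ and $\bar h$ its projection on the span of $\varphi$. Since $\av{xb}=-1/2$,
\[
a_0\av{(x-\bar h)^2}=-\av{(x-\bar h)b}=\tfrac12+\int_0^1\bar h\,h'\,dt .
\]
So Assumption~\ref{A3} is automatic if $b$ does not depend on $t$, or if the span of $\varphi$ is stable under differentiation. It also holds under the GOU hypothesis.
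\end{remark}

\section{Residuals of the discretized process}\label{sec:res}

\begin{assumption}\label{A4}
The process is observed at $t_i=i\Delta$, $0\le i\le N$, where $\Delta=T/N$, $N=\lfloor T^\delta\rfloor$, $\delta>1$ is fixed, and $T\to\infty$.
\end{assumption}

For $1\le i\le N$, set
\[
Y_i=\Delta^{-1/2}(X_{t_i}-X_{t_{i-1}}),\qquad Z_i=\Delta^{1/2}z(t_{i-1},X_{t_{i-1}}),\qquad y_i(\theta)=Y_i-Z_i^\top\theta .
\]
The least squares estimator $\hat\theta$ minimizes $|y(\theta)|$. For $y\in\R^N$, let $\bar y$ and $s^2=N^{-1}\sum_i(y_i-\bar y)^2$ be its mean and variance, and let $u(y)$ be the vector with coordinates $(y_i-\bar y)/s$. If a vector $u$ has order statistics $u_{(i)}$ and empirical distribution function $F_u$, its Kolmogorov-Smirnov and Cram\'er-von Mises statistics are
\[
\dT_N(u)=N^{1/2}\sup|F_u-\Phi|,\qquad
\dV_N(u)=\frac1{12N}+\sum_{i=1}^N\Big\{\Phi(u_{(i)})-\frac{i-1/2}N\Big\}^2 .
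\]

We will also use a slightly perturbed estimator. Let $\zeta$ be a standard Gaussian vector independent of $X$, and set
\[
\varrho=\Delta^{1/2}+T^{-1/2},\qquad \tilde\theta=\hat\theta+(\varrho/T)^{1/2}\zeta,\qquad \hat u=u(y(\hat\theta)),\qquad \tilde u=u(y(\tilde\theta)).
\]

\begin{remark}
The perturbation is $o_{\rm P}(T^{-1/2})$ and plays a role similar to Le Cam's discretization of estimators. Some such device is needed for a statement in total variation: if $p\ge2$, the identity $\sum_i\varphi_2(t_{i-1})\hat u_i=0$ confines the sorted vector $\hat u$ to a finite union of hyperplanes. The proofs work for any fixed nonsingular covariance of $\zeta$, so taking $\sigma=1$ is still no restriction.
\end{remark}

\subsection{The order of a drift}

Let $\tilde X$ solve the equation in \eqref{sde} with $\tilde X_0\sim\pi_0$, and let $\tau$ be uniform on $[0,1]$ and independent of $\tilde X$. The population versions of the estimator and of a residual are
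\[
\theta_\Delta=\frac1\Delta\Sigma^{-1}E\big[z(\tau,\tilde X_\tau)(\tilde X_{\tau+\Delta}-\tilde X_\tau)\big],\qquad
e_\Delta=\frac{\tilde X_{\tau+\Delta}-\tilde X_\tau-\Delta\,\theta_\Delta^\top z(\tau,\tilde X_\tau)}{\Delta^{1/2}} .
\]
Let $\kappa_k(\Delta)$ be the $k$th cumulant of $e_\Delta$. The following expansion is established in Appendix~\ref{pf:prop}.

\begin{proposition}\label{prop:cum}
Under Assumptions~\ref{A1}--\ref{A2}, there are numbers $\kappa_{k,j}$ such that, for all $k\ge3$ and $n\ge1$,
\[
\kappa_k(\Delta)=\Delta^{k/2}\Big\{\sum_{0\le j<n}\kappa_{k,j}\Delta^j+O(\Delta^n)\Big\},\qquad\Delta\to0 .
\]
The coefficient $\kappa_{k,0}$ is the $k$th formal cumulant of the sequence $m_j=\av{(\partial_x+g)^j1}$. In particular,
\[
\kappa_{3,0}=\av{\partial_x^2g+3g\,\partial_xg+g^3},\qquad \kappa_{4,0}=m_4-3m_2^2 .
\]
\end{proposition}

The \emph{order} of $b$, relative to the basis $\varphi$, and its \emph{critical exponent} are
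\[
r=\min\{k+2j:\ k\ge3,\ j\ge0,\ \kappa_{k,j}\ne0\},\qquad \delta_*=\frac r{r-1},
\]
with $r=\infty$ and $\delta_*=1$ if all the coefficients vanish. Thus $\delta_*\le3/2$. When $r<\infty$, the product $N\Delta^r$ tends to $0$, $1$ or $\infty$ according as $\delta$ is above, equal to or below $\delta_*$, and we set
\[
c_k=\lim_{\Delta\to0}\Delta^{-r/2}\kappa_k(\Delta),\qquad J=\sum_{k=3}^r\frac{c_k^2}{k!}>0 .
\]

\section{Asymptotic power of the tests}\label{sec:main}

\subsection{The three regimes}

Let $\dP_N$ be the law of the sorted vector $\tilde u$. Let $\dG_N$ be the law of the sorted vector $u(\varepsilon)$, where $\varepsilon$ is standard Gaussian in $\R^N$. By a \emph{normality test} we mean any test which depends only on the sorted standardized sample and is calibrated under $\dG_N$. This covers tests based on the empirical distribution function, moments, spacings or extremes. Our main result is proven in Appendix~\ref{app:obs}.

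\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{A1}--\ref{A4} hold.
\begin{enumerate}
\item[(i)] If $\delta>\delta_*$, then $\|\dP_N-\dG_N\|_{TV}\to0$. Hence power minus size tends to $0$, uniformly over all normality tests applied to $\tilde u$.
\item[(ii)] If $\delta=\delta_*$, then, under $\dG_N$,
\[
\log\frac{d\dP_N}{d\dG_N}=\Lambda_N-\frac J2+o_{\rm P}(1),\qquad
\Lambda_N(u)=N^{-1/2}\sum_{k=3}^r\frac{c_k}{k!}\sum_{i=1}^NH_k(u_i),
\]
and $\Lambda_N$ converges in law to $\mathcal N(0,J)$. Hence the largest limiting power of normality tests of level $\alpha$ is $\Phi\{J^{1/2}+\Phi^{-1}(\alpha)\}$, and it is attained by rejecting for large $\Lambda_N$.
\item[(iii)] If $\delta<\delta_*$, then $\dT_N(\hat u)$ and $\dT_N(\tilde u)$ tend to infinity in probability.
\end{enumerate}
\end{theorem}

So, for each drift, the Kolmogorov-Smirnov test is consistent for exactly those $\delta$ for which some normality test is. The next result, proven in Appendix~\ref{pf:cor}, concerns the unperturbed residuals.

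\begin{corollary}\label{cor}
Under Assumptions~\ref{A1}--\ref{A4}, if $\delta>\delta_*$, then $\hat u$ can be coupled with a vector $u'$ of law $\dG_N$ so that
\[
\max_i|\hat u_{(i)}-u'_{(i)}|=o_{\rm P}(N^{-1/2}).
\]
Consequently, $\dT_N(\hat u)$ and $\dV_N(\hat u)$ have the same limiting laws as for a standardized Gaussian sample. If $\delta>2$, this remains true when $s^2$ is replaced by $\hat\sigma_N^2=N^{-1}\sum_iY_i^2$, as in \citet{LNR}.
\end{corollary}

\subsection{Values of the critical exponent}

It remains to see how large the order can be. The proof of the next theorem is in Appendix~\ref{pf:order}.

\begin{theorem}\label{thm:order}
Suppose that Assumptions~\ref{A1}--\ref{A2} hold.
\begin{enumerate}
\item[(i)] Under the GOU hypothesis, $r\ge9$. If moreover the span of $\varphi$ is stable under differentiation, then $r=\infty$.
\item[(ii)] If $b=b(x)$ is odd, then $r$ is even or infinite.
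\item[(iii)] If $b=b(x)$ is a polynomial of degree larger than one, then $r<\infty$.
\item[(iv)] If the $\varphi_j$ are trigonometric polynomials, then for every $n$ there is a smooth periodic function $\psi$, outside their span, such that for all $\lambda\ne0$ the drift $\lambda\psi(t)-x$ satisfies Assumption~\ref{A3} and has order $n<r<\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (i), the tests based on $\hat u$ have the correct limiting level for all $\delta>9/8$, and for all $\delta>1$ if the basis consists of complete sine-cosine pairs. This extends the range $\delta>2$ of \citet{LNR}. For such a basis, (iii) shows that each nonlinear polynomial drift is detected on a sufficiently coarse grid. By (iv), however, for every $\delta>1$ there is an omitted seasonal term, of arbitrary amplitude, that escapes all normality tests.
\end{remark}

\section{Examples}\label{sec:ex}

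\subsection{An asymmetric drift}
Let $b=-x+\lambda\cos x$. Then $g$ is $\lambda$ times the difference between $\cos x$ and an affine function, and the invariant law tends to $\mathcal N(0,1/2)$ as $\lambda\to0$. Proposition~\ref{prop:cum} gives $\kappa_{3,0}=-\lambda e^{-1/4}+O(\lambda^2)$. So $\delta_*=3/2$ for small $\lambda\ne0$, and the skewness test is optimal at that rate.

\subsection{The cubic drift}
Let $b=-x^3$. The invariant density is proportional to $e^{-x^4/2}$, so $\av{x^{j+4}}=(j+1)\av{x^j}/2$. We have $g=a_0x-x^3$, with
\[
a_0=\frac1{2\av{x^2}}=\frac{\Gamma(1/4)}{2^{3/2}\,\Gamma(3/4)}\approx1.046,\qquad
m_2=\frac{a_0}2-\frac3{4a_0},\qquad m_4=\frac{a_0^4}2-\frac{9a_0^2}2+\frac{21}8 .
\]
Thus $\kappa_{3,0}=0$, $\kappa_{4,0}\approx-1.813$ and $\delta_*=4/3$. At that rate $J\approx0.137$, and the best test of level $5\%$ rejects for small kurtosis. Its limiting power is about $10\%$.

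\subsection{A correctly specified model}
Take $\varphi=(1,\sqrt2\cos2\pi t)^\top$, as in the simulations of \citet{LNR}, and suppose that the GOU hypothesis holds with $\mu_2\ne0$. By \eqref{dDelta} below, $\kappa_k(\Delta)$ is, for $k\ge3$, the cumulant of $E[e_\Delta\mid\tau]$. This is a trigonometric polynomial of degree one orthogonal to $\varphi$, hence equal to $\beta_\Delta\sin2\pi\tau$.

The conditional mean of an increment is $\Delta b+\frac12\Delta^2\cL b+O(\Delta^3)$, and $\cL b=-2^{3/2}\pi\mu_2\sin2\pi t-ab$. If $w\ne0$ is the component of $\sin2\pi t$ orthogonal to $z$ for $\av\cdot$, it follows that
\[
\beta_\Delta=2E[e_\Delta\sin2\pi\tau]\sim-2^{3/2}\pi\mu_2\av{w^2}\Delta^{3/2}.
\]
The odd cumulants vanish and $\kappa_4=-3\beta_\Delta^4/8$, so $r=12$. The test based on $\dT_N(\hat u)$ has the correct limiting level for $\delta>12/11$. For $\delta<12/11$, it rejects the true model with probability tending to one.

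\section{Conclusion}

We determined, for each smooth drift and each sampling rate $N=\lfloor T^\delta\rfloor$ with $\delta>1$, the best limiting power of a normality test applied to GOU residuals. For $\delta>3/2$, passing such a test gives asymptotically no evidence about the drift, which should be checked by other means before monitoring starts. All our results are asymptotic and concern a fixed drift. We do not know whether a drift outside the GOU model can have infinite order.

\appendix

\section{Auxiliary results}

Let $\Theta$ be a closed ball centred at $\theta_0$; under Assumption~\ref{A3}, we choose it so that $a\ge a_0/2$ on $\Theta$. For numbers $a_N\ge N^{-C}$, we write $\xi\prec a_N$, or $\xi=O_\prec(a_N)$, if $\|\xi\|_{L^q}=O(N^\eta a_N)$ for all $q\ge1$ and $\eta>0$, uniformly in the time indices and in $\theta\in\Theta$. Such bounds can be added, multiplied, and maximized over $N^C$ indices.

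An event is \emph{negligible} if its probability is $O(N^{-q})$ for all $q$. If $\xi\prec a_N$, then $\{|\xi|>N^\eta a_N\}$ is negligible. If $\xi\prec N^C$ for some $C$, it suffices to check $\xi\prec a_N$ outside a negligible event.

Set $\varepsilon_i=\Delta^{-1/2}(B_{t_i}-B_{t_{i-1}})$. The moment bounds and \eqref{sde} give $\sup_{t\le T}|X_t|\prec1$ and
\begin{equation}\label{yeps}
y_i(\theta)=\varepsilon_i+\Delta^{1/2}(b-\theta^\top z)(t_{i-1},X_{t_{i-1}})+O_\prec(\Delta).
\end{equation}

\begin{lemma}\label{lem:av}
For $f\in\cP$, $\ N^{-1}\sum_{i=1}^NEf(t_{i-1},X_{t_{i-1}})=\av f+O(1/T)$.
\end{lemma}

\begin{proof}
By \eqref{harris}, replacing the law of $X_t$ by $\pi_t$ costs $O(1/T)$. The Fourier coefficients of $t\mapsto\pi_t(f)$ decay faster than any power. For $0<|n|\le1/(2\Delta)$, the exponential of frequency $n$ has a grid average of modulus at most $1/(N|\sin\pi n\Delta|)\le1/(2T)$. The higher frequencies contribute $O(\Delta^q)$ for every $q$, which is $O(1/T)$.
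\end{proof}

\begin{lemma}\label{lem:conc}
Let $\ell=\lceil\log^2N\rceil$. If $\xi_j\prec1$ is a function of the path of $X$ on $[j-\ell,j+1]\cap[0,T]$, for $1\le j\le\lceil T\rceil$, then $\sum_j(\xi_j-E\xi_j)\prec T^{1/2}$.
\end{lemma}

\begin{proof}
Let $E_j$ be the conditional expectation given the path up to time $j$, with $E_j=E$ for $j\le0$. Then
\[
\xi_j-E\xi_j=\sum_{l=0}^{2\ell}(E_{j+1-l}-E_{j-l})\xi_j+(E_{j-2\ell}\,\xi_j-E\xi_j).
\]
For fixed $l$, the terms of the sum are martingale differences in $j$, so their total is $O_\prec(T^{1/2})$ by Burkholder's inequality. For the last term, truncate $\xi_j$ at level $N$, which changes it only on a negligible event. The Markov property and \eqref{harris} then bound that term by $O_\prec(Ne^{-c\ell}+N^{-1})=O_\prec(N^{-1})$.
\end{proof}

Below, a \emph{block} is the part of a sum or an integral whose time index lies in one unit interval. The next lemma expands Hermite moments by iterating the generator, in the manner of \citet{AS}.

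\begin{lemma}\label{lem:exp}
For $k,n\ge1$, $b_0\in\R$ and $\Delta\le1$,
\[
E\Big[H_k\Big(\frac{X_{t+\Delta}-x-b_0\Delta}{\Delta^{1/2}}\Big)\,\Big|\,X_t=x\Big]
=\Delta^{k/2}\Big\{\sum_{j<n}\Delta^jf_{k,j}(t,x;b_0)+O\big(\Delta^n(1+|x|+|b_0|)^C\big)\Big\},
\]
where $f_{k,j}$ is a polynomial in $b_0$ with coefficients in $\cP$, and $f_{k,0}=(\partial_x+b-b_0)^k1$.
\end{lemma}

\begin{proof}
Put $\mathcal H_k=v^{k/2}H_k\{v^{-1/2}(X_{t+v}-x-b_0v)\}$. For $f\in\cP$, evaluated at $(t+v,X_{t+v})$, It\^o's formula gives
\[
\frac d{dv}E[\mathcal H_kf]=E[\mathcal H_k\,\cL f]+kE[\mathcal H_{k-1}(\partial_x+b-b_0)f].
\]
At $v=0$, we have $\mathcal H_k=\I_{k=0}$. Iterating from $f=1$, we find that the derivatives of $E\mathcal H_k$ of order less than $k$ vanish at $0$, that the $k$th one is $k!f_{k,0}$, and that all of them are polynomially bounded in $(x,b_0)$ for $v\le1$. Taylor's formula completes the proof.
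\end{proof}

\section{Proofs for the population residual}

\subsection{Proof of Proposition~\ref{prop:cum}}\label{pf:prop}
By Lemma~\ref{lem:exp} with $k=1$ and $b_0=0$, $\theta_\Delta$ has an expansion in powers of $\Delta$ which starts with $\theta_0$. Taking next $b_0=\theta_\Delta^\top z(t,x)$, we obtain such an expansion for $\Delta^{-k/2}EH_k(e_\Delta)$. As formal power series,
\begin{equation}\label{gen}
\sum_{k\ge0}EH_k(e_\Delta)\frac{\lambda^k}{k!}=\exp\Big\{\sum_{k\ge1}\kappa_k(\Delta)\frac{\lambda^k}{k!}-\frac{\lambda^2}2\Big\}.
\end{equation}
Replacing $\lambda$ by $\Delta^{-1/2}\lambda$ and taking logarithms gives the expansion of $\kappa_k$, as well as $\kappa_2=1+O(\Delta)$.

The series $\sum_kf_{k,0}\lambda^k/k!$ is the Taylor series of $\exp\int_x^{x+\lambda}\{b(t,w)-b_0\}dw$. For $b_0=\theta_0^\top z(t,x)$, the integrand is $g(t,w)-a_0(w-x)$. The average of the series is therefore $e^{-a_0\lambda^2/2}\sum_km_k\lambda^k/k!$, and the first factor does not affect cumulants of order $k\ge3$. Finally, $m_1=\av g=0$ because $\varphi_1\equiv1$. \qed

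\subsection{Proof of Theorem~\ref{thm:order}}\label{pf:order}
Write $\theta_\Delta=(\mu_\Delta^\top,a_\Delta)^\top$. If $b=\psi(t)-ax$, then $\tilde X-h$ is a stationary Gaussian process. So $e_\Delta$ is the sum of a centred Gaussian variable independent of $\tau$ and of
\begin{equation}\label{dDelta}
d_\Delta(\tau)=E[e_\Delta\mid\tau]=\Delta^{-1/2}\big\{h(\tau+\Delta)-h(\tau)-\Delta\,\theta_\Delta^\top z(\tau,h(\tau))\big\}.
\end{equation}
For $k\ge3$, $\kappa_k(\Delta)$ is then the $k$th cumulant of $d_\Delta(\tau)$.

\emph{Part (i).} Here $h'=\theta_0^\top z(t,h)$ and $\theta_\Delta=\theta_0+O(\Delta)$. Thus $d_\Delta=O(\Delta^{3/2})$ and $\kappa_k=O(\Delta^{3k/2})$, which gives $r\ge9$. A finite-dimensional space stable under differentiation is stable under translations. In that case, the conditional mean of an increment is a linear combination of the components of $z$, so $d_\Delta=0$.

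\emph{Part (ii).} If $b=b(x)$, then $\tilde X$ is stationary. Up to an additive constant, $\Delta^{1/2}e_\Delta$ has the law of $\tilde X_\Delta-\rho(\Delta)\tilde X_0$, where $\rho$ is the autocorrelation function. This law is symmetric when $b$ is odd.

\emph{Part (iii).} Let $d$ be the degree of $b$. The invariant law $\pi$ has density proportional to $\exp(2\int_0^xb)$, so $\|x^l\|_{L^2(\pi)}\le\{C(1+l)\}^{l/(d+1)}$. Fix $j$. On polynomials of degree at most $j+nd$, the $L^2(\pi)$ norm is thus dominated by the norm $\|\sum a_lx^l\|_*=\sum|a_l|R^l$, with $R=(C'n)^{1/(d+1)}$. For $l\le j+nd$,
\[
\|\cL x^l\|_*\le C(lR^{d-1}+l^2)R^l\le Cn^2R^l .
\]
It follows that $\|\cL^nx^j\|_{L^2(\pi)}\le C^{n+1}(n!)^2$.

The generator is self-adjoint and nonpositive on $L^2(\pi)$. Hence $E[\tilde X_0^i\tilde X_w^j]=\pi(x^ie^{w\cL}x^j)$ extends holomorphically to $\Re w>0$, and its $n$th derivative is continuous up to the boundary and bounded by $C^{n+1}(n!)^2$. By Leibniz' rule, the functions with these properties form an algebra. It contains the $k$th cumulant $\Xi_k(w)$ of $\tilde X_w-\rho(w)\tilde X_0$.

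Suppose that $r=\infty$, and let $k\ge3$. All derivatives of $\Xi_k$ vanish at $0$, so
\[
|\Xi_k(w)|\le\inf_nC^{n+1}n!\,|w|^n\le Ce^{-c/|w|}.
\]
A nonzero bounded holomorphic function $f$ on the right half-plane satisfies $\int\log|f(1+{\rm i}v)|(1+v^2)^{-1}dv>-\infty$. Applying this to $f(w)=\Xi_k(1/w)$ shows that $\Xi_k\equiv0$. Letting $w\to+\infty$, we find that all cumulants of $\pi$ of order $k\ge3$ vanish. So $\pi$ is Gaussian and $b$ is affine, a contradiction.

\emph{Part (iv).} We first construct a function whose derivatives imitate those of a Gaussian process.

\begin{lemma}\label{lem:jet}
For each $n\ge3$, there are $\ell>0$ and $h\in C_c^\infty(0,\ell)$ such that $(h,h',\ldots,h^{(n)})$, evaluated at a uniform point of $[0,\ell]$, has the same moments of degree at most $n$ as a nondegenerate centred Gaussian vector.
\end{lemma}

\begin{proof}
Let $\mathbf p[h]$ be the vector of all monomials of degree at most $n$ in $h,\ldots,h^{(n)}$, including the constant $1$. Let $\cC$ be the set of all vectors $\int_0^\ell\mathbf p[h]\,dt$, with $\ell>0$ and $h\in C_c^\infty(0,\ell)$. By concatenation, $\cC$ is stable under addition. Let $V$ be its linear span and $\mathcal K$ its closed convex conic hull. If $\xi$ is a smooth stationary process whose derivatives of all orders have finite moments, then $E\mathbf p[\xi]\in\mathcal K$: cut $\xi$ off near the ends of $[0,\ell]$, take expectations, divide by $\ell$ and let $\ell\to\infty$.

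Take $\xi$ centred Gaussian with covariance $e^{-t^2}$, so that $(\xi,\ldots,\xi^{(j)})$ is nondegenerate for every $j$. We claim that $v=E\mathbf p[\xi]$ is interior to $\mathcal K$ in $V$. Otherwise, there is a linear form $\mathsf l$, nonzero on $V$ and nonnegative on $\mathcal K$, with $\mathsf l(v)=0$. Let $\mathsf e[h]$ be the Euler-Lagrange expression of $\mathsf l(\mathbf p[h])$; it is a polynomial in $h,\ldots,h^{(2n)}$. The function $\lambda\mapsto E\,\mathsf l(\mathbf p[\xi+\lambda\mathsf e[\xi]])$ is minimal at $0$. By stationarity and integration by parts, its derivative there is $E(\mathsf e[\xi]^2)$. So $\mathsf e$ is the zero polynomial, and $\int_0^\ell\mathsf l(\mathbf p[h])dt=\ell\,\mathsf l(\mathbf p[0])$ for all $h\in C_c^\infty(0,\ell)$. On $V$, the form $\mathsf l$ is therefore a multiple of the coordinate of the constant monomial. That coordinate equals $1$ at $v$, so $\mathsf l=0$ on $V$, a contradiction.

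Next, $\int_0^\ell\mathbf p[h]=\ell\,\mathbf p[0]+\int_0^1\partial_\lambda\{\int_0^\ell\mathbf p[\lambda h]\}d\lambda$, so the velocities of smooth curves in $\cC$ span $V$. Adding $\dim V$ curves with independent velocities and using the inverse function theorem, we see that $\cC$ contains a ball of $V$. By addition, it contains arbitrarily large balls.

By the claim, $v$ is interior to the cone generated by finitely many $v_1,\ldots,v_q\in\cC$. Choose a ball in $\cC$ with centre $v_0$ and radius larger than $\sum_{j\ge1}|v_j|$. For large $\ell$, we have $\ell v-v_0=\sum_{j\ge1}x_jv_j$ with $x_j\ge0$, and then
\[
\ell v=\Big\{v_0+\sum_{j\ge1}(x_j-\lfloor x_j\rfloor)v_j\Big\}+\sum_{j\ge1}\lfloor x_j\rfloor v_j\in\cC .
\]
The constant monomial shows that the corresponding interval has length $\ell$.
\end{proof}

Extend this $h$ periodically, and rescale time so that its period is $1/q$, where the integer $q$ exceeds the degrees of the $\varphi_j$. The joint cumulants of $h,\ldots,h^{(n)}$ of orders $3,\ldots,n$ still vanish, and $h$ is orthogonal to the span of $\varphi$. Set $\psi=h'+h$. For the drift $\lambda\psi-x$, the mean function is $\lambda h$. So $a_0>0$ by Remark~\ref{rem:a}, $\mu_\Delta=0$, and
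\[
d_\Delta=\lambda\Delta^{1/2}\Big\{a_\Delta h+\sum_{j=1}^n\frac{\Delta^{j-1}}{j!}h^{(j)}+O(\Delta^n)\Big\}.
\]
Hence $\kappa_k=O(\Delta^{k/2+n})$ for $3\le k\le n$, and $r>n$. The $\kappa_{k,0}$ are the cumulants of the bounded nonconstant variable $\lambda(h'+a_0h)(\tau)$. They cannot vanish for all $k\ge3$, so $r<\infty$. \qed

\section{Proofs for the observed residuals}\label{app:obs}

\subsection{Linearization and sample moments}
Define
\begin{equation}\label{thetastar}
S=T^{-1/2}\Sigma^{-1}\sum_{i=1}^NZ_i\,y_i(\theta_\Delta),\qquad \theta^*=\theta_\Delta+T^{-1/2}(S+\varrho^{1/2}\zeta).
\end{equation}

\begin{lemma}\label{lem:lin}
We have $S\prec1$, and the total variation distance between the laws of $(X,\tilde\theta)$ and $(X,\theta^*)$ tends to $0$. Moreover, if $\xi(X,\theta)\prec a_N$ uniformly on $\Theta$, then $\xi(X,\theta^*)\I_{\theta^*\in\Theta}\prec a_N$.
\end{lemma}

\begin{proof}
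Since $E[z(\tau,\tilde X_\tau)e_\Delta]=0$, Lemmas~\ref{lem:av} and~\ref{lem:exp} show that the sum in \eqref{thetastar} has mean $O(1)$. Its blocks are $O_\prec(1)$ by \eqref{yeps} and Burkholder's inequality, so $S\prec1$ by Lemma~\ref{lem:conc}. In the same way, $\Sigma_N=T^{-1}\sum_iZ_iZ_i^\top=\Sigma+O_\prec(T^{-1/2})$.

Now $T^{1/2}(\hat\theta-\theta_\Delta)=\Sigma_N^{-1}\Sigma S=S+o_{\rm P}(\varrho^{1/2})$. Given $X$, the vectors $\tilde\theta$ and $\theta^*$ are thus Gaussian with the same covariance, and their means differ by $o_{\rm P}(1)$ standard deviations. This proves the second assertion.

Finally, the conditional density of $\theta^*$ is at most $N^C$. Hence $\|\xi(X,\theta^*)\I_{\theta^*\in\Theta}\|_{L^q}\le N^{C/q}\sup_\Theta\|\xi(X,\theta)\|_{L^q}$, and $q$ can be taken arbitrarily large.
\end{proof}

We may therefore replace $\tilde\theta$ by $\theta^*$. All variables and expectations involving $\theta^*$ are from now on restricted to $\{\theta^*\in\Theta\}$, whose complement is negligible. Let $\hat\nu_\theta$ be the empirical law of the $y_i(\theta)$, and let $\nu_\theta=E\hat\nu_\theta$, computed for nonrandom $\theta$. Set
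\[
W_k=N^{-1/2}\sum_iH_k(\varepsilon_i),\qquad \bar H_k=N^{-1}\sum_iH_k(u_i),\qquad \chi_k=EH_k\big(e_\Delta/\kappa_2^{1/2}\big).
\]
Since $Ee_\Delta=0$, identity \eqref{gen} for $e_\Delta/\kappa_2^{1/2}$ shows that, for $k\ge3$,
\begin{equation}\label{chi}
\chi_k=c_k\Delta^{r/2}+O(\Delta^{(r+1)/2})\ \text{ if }r<\infty,\qquad \chi_k=O(\Delta^q)\ \text{ for all }q\ \text{ if }r=\infty .
\end{equation}

\begin{lemma}\label{lem:mom}
For $k\ge1$, uniformly on $\Theta$,
\begin{equation}\label{fluct}
N^{1/2}(\hat\nu_\theta-\nu_\theta)(H_k)=W_k+O_\prec(\Delta^{1/2}+\I_{k=1}).
\end{equation}
For $y=y(\theta^*)$ and $u=u(y)$, the variables $\bar y$, $s-1$ and $\bar H_k$, $k\ge1$, are $O_\prec(\varrho)$, and
\begin{equation}\label{Hbar}
N^{1/2}\bar H_k=N^{1/2}\chi_k+W_k+O_\prec(\varrho),\qquad k\ge3 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{yeps},
\[
H_k(y_i)-H_k(\varepsilon_i)=k\Delta^{1/2}H_{k-1}(\varepsilon_i)\,(b-\theta^\top z)(t_{i-1},X_{t_{i-1}})+O_\prec(\Delta).
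\]
For $k\ge2$, the main terms are martingale differences, so the blocks are $O_\prec(1)$. For $k=1$, the blocks are $O_\prec(\Delta^{-1/2})$. Lemma~\ref{lem:conc} gives \eqref{fluct}.

By Lemmas~\ref{lem:av} and~\ref{lem:exp}, $\nu_\theta(H_k)=EH_k(e_\Delta)+O\{\Delta^{k/2}(T^{-1}+|\theta-\theta_\Delta|)\}$. Since $\theta^*-\theta_\Delta\prec T^{-1/2}$, we get
\[
N^{1/2}\{\hat\nu_{\theta^*}(H_k)-EH_k(e_\Delta)\}=W_k+O_\prec(\Delta^{1/2}+\I_{k=1}),\qquad EH_k(e_\Delta)=O(\Delta).
\]
This gives the bounds on $\bar y$ and $s$, while $\bar H_1=\bar H_2=0$. For $k\ge3$, $\bar H_k$ is a function of $\hat\nu_{\theta^*}(H_1),\ldots,\hat\nu_{\theta^*}(H_k)$ which is smooth near $0$, and $\chi_k$ is the same function of the $EH_j(e_\Delta)$. Its gradient at $0$ is $(0,\ldots,0,1)$, because $(m,s)\mapsto EH_k\{(\varepsilon_1-m)/s\}$ has zero gradient at $(0,1)$. The mean value theorem yields \eqref{Hbar}, and hence $\bar H_k\prec\varrho$.
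\end{proof}

\subsection{The density of the residuals}
Given $\theta\in\Theta$, a path $x$ starting at $x_0$ is determined by its residuals $y\in\R^N$, through
\[
x_{t_i}=(1-a\Delta)x_{t_{i-1}}+\Delta\,\mu^\top\varphi(t_{i-1})+\Delta^{1/2}y_i,
\]
and by the difference $\beta$ between $x$ and its linear interpolation. We write $Y_i$ and $Z_i$ for the quantities of Section~\ref{sec:res} computed from $x$. The symbols $\partial_i$ and $\nabla$ denote derivatives in $y$, with $\beta$ and $\theta$ fixed. We call a functional \emph{additive} if, up to a constant, it has the form
\[
A=f_0(T,x_T)+\int_0^Tf_1(t,x_t)\,dt+\Delta\sum_{i=1}^Nq_i(x_{t_{i-1}},Y_i),
\]
where $f_0,f_1\in\cP$ and the $q_i$ are polynomials of degree at most $2$, with all bounds and coefficients uniform in $N$, $i$ and $\theta$.

The entries of $\sum_iZ_iZ_i^\top$ are additive. So are those of $\sum_iZ_iY_i$, by summation by parts and the identity $2\sum_ix_{t_{i-1}}(x_{t_i}-x_{t_{i-1}})=x_T^2-x_0^2-\Delta\sum_iY_i^2$. Hence $|y|^2-|Y|^2$ and the components of $T^{1/2}S$ are additive.

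Let $\gamma$ be the standard Gaussian measure on $\R^N$. Under Wiener measure, $Y$ has law $\gamma$ and is independent of $\beta$, which consists of Brownian bridges. The map $y\mapsto Y$ has Jacobian $1$. Put $U(t,x)=\int_0^xb(t,w)dw$. By the formulas of Girsanov and It\^o, the density of $(y(\theta),\beta)$ with respect to the product of $\gamma$ and the law of the bridges is $e^{A_\theta}$, where
\[
A_\theta=\tfrac12(|y|^2-|Y|^2)+U(T,x_T)-U(0,x_0)-\int_0^T\big(\partial_tU+\tfrac12\partial_xb+\tfrac12b^2\big)(t,x_t)\,dt
\]
is additive. Write $\omega=(\beta,\theta)$, and let $d\omega$ be the product of the law of the bridges and Lebesgue measure on $\Theta$. Then $(y(\theta^*),\beta,\theta^*)$ has density $e^\Psi$ with respect to $\gamma(dy)\,d\omega$, where
\begin{equation}\label{Psi}
\Psi(y,\omega)=A_\theta-\tfrac12|\zeta|^2+\text{const},\qquad \zeta=\varrho^{-1/2}\{T^{1/2}(\theta-\theta_\Delta)-S\}.
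\end{equation}
For a polynomial $f$, set $D_f=\sum_if(y_i)\partial_i$.

\begin{lemma}\label{lem:add}
Let $A$ be additive.
\begin{enumerate}
\item[(a)] If $\sup_t|x_t|\le M$ and $\max_i|y_i|\le M$, with $M\ge1$, every partial derivative of $A$ of order $j\ge1$ is bounded by $CM^C\Delta^{j/2}$, where $C$ depends on $j$.
\item[(b)] At the observed path, for nonrandom $\theta\in\Theta$ and $j\ge1$, we have $D_{H_j}A\prec T$ and $D_{H_j}A-ED_{H_j}A\prec T^{1/2}$. For $j=0$, both bounds hold with an extra factor $\Delta^{-1/2}$.
\item[(c)] $ED_{H_j}A_\theta=N\nu_\theta(H_{j+1})$ for $j\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The path and $Y$ are affine in $y$, with
\[
|\partial_lx_t|\le C\Delta^{1/2}e^{-c(t-t_l)}\I_{t\ge t_{l-1}},\qquad \partial_lY_i=\I_{i=l}-a\Delta^{1/2}\partial_lx_{t_{i-1}} .
\]
Part (a) follows from the chain rule.

For (b), denote $D_{H_j}$ by a dot. Then
\[
\dot x_{t_i}=\Delta^{1/2}\sum_{l\le i}(1-a\Delta)^{i-l}H_j(y_l),\qquad \dot Y_i=H_j(y_i)-a\Delta^{1/2}\dot x_{t_{i-1}},
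\]
and $\dot x$ is linear between grid points. For $j\ge1$, we have $H_j(y_l)=H_j(\varepsilon_l)+O_\prec(\Delta^{1/2})$, where the $H_j(\varepsilon_l)$ are independent and centred. So $\dot x_t\prec1$ and $\dot Y_i\prec1$, and the boundary term and the blocks of $\dot A$ are $O_\prec(1)$. Removing from $\dot x_{t_i}$ the terms with $t_i-t_l>\frac12\log^2N$ changes $\dot A$ by $O_\prec(N^{-1})$, after which Lemma~\ref{lem:conc} applies. For $j=0$, the argument is the same with $|\dot x_t|\le C\Delta^{-1/2}$.

Part (c) is Gaussian integration by parts in each $y_i$. All the terms are integrable by (a).
\end{proof}

Since $\varrho T\ge1$, the bounds in (a) also hold for $\zeta$. In particular, $|\nabla\Psi|\prec N^{1/2}$.

\subsection{Averaging over permutations}
The randomly permuted vector $y(\theta^*)$ has $\gamma$-density
\[
F(y)=\frac1{N!}\sum_P\int e^{\Psi(Py,\omega)}d\omega,
\]
where $P$ runs over the permutation matrices. As $E|\nabla\Psi|<\infty$, $F$ has an integrable weak gradient, obtained by differentiating under the integral. Fix an integer $K\ge3$ with $K+1>\delta/(\delta-1)$, so that $N\Delta^{K+1}=O(N^{-c})$. If $\delta=\delta_*$, we take $K=r$. Let
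\[
\cV_y=\{(f(y_1),\ldots,f(y_N)):\ f\text{ is a polynomial of degree less than }K\}.
\]
This is the span of the gradients of the first $K$ sample moments. The next lemma is the key step.

\begin{lemma}\label{lem:sym}
$\int{\rm dist}(\nabla F(y),\cV_y)\,\gamma(dy)\to0$.
\end{lemma}

\begin{proof}
Let $M=N^\eta$, with $\eta>0$ small. Let $\mathcal E$ be the set of $y\in[-M,M]^N$ having a coordinate in each interval $[2j,2j+1]$, $1\le j\le K$. This set is symmetric, and $\{y(\theta^*)\notin\mathcal E\}$ is negligible by \eqref{yeps}. So the integral over $\mathcal E^c$ is at most $E[|\nabla\Psi|\I_{\mathcal E^c}]\to0$.

Call $(y,\omega)$ \emph{good} if $\sup_t|x_t|\le M$ and $|\zeta|\le M$, and \emph{bad} otherwise. Under the density $e^\Psi$, the bad set is negligible. Suppose that $(y,\omega)$ is good, that $y\in\mathcal E$, and that $y'\in[-M,M]^N$ differs from $y$ in at most $K+1$ coordinates. If $\eta$ is small and $N$ is large, Lemma~\ref{lem:add}(a) shows that each of $x$, $\zeta$ and $\Psi$ moves by at most $1$ between $y$ and $y'$. The same lemma then gives, for each partial derivative of order $K+1$,
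\begin{equation}\label{high}
|\partial^{K+1}e^{\Psi}(y',\omega)|\le CM^C\Delta^{(K+1)/2}e^{\Psi(y,\omega)} .
\end{equation}

Fix $y\in\mathcal E$, and let $i_j$ be the first index with $y_{i_j}\in[2j,2j+1]$. Let $l_1,\ldots,l_K$ be the Lagrange polynomials for these nodes; they are bounded by $CM^{K-1}$ on $[-M,M]$. Consider the directional derivatives
\[
\mathcal D_i=\partial_i-\sum_{j=1}^Kl_j(y_i)\,\partial_{i_j}.
\]
The vector $(\mathcal D_iF(y))_{i\le N}$ differs from $\nabla F(y)$ by an element of $\cV_y$, and $\mathcal D_i=0$ if $i$ is one of the $i_j$. For any other $i$, put $I=\{i,i_1,\ldots,i_K\}$. Interpolation is exact in degree less than $K$, so at the point $y$, $\mathcal D_i$ annihilates the power sums $\sum_{l\in I}y_l^k$ for $k\le K$. It therefore annihilates, at $y$, every symmetric polynomial of degree at most $K$ in the coordinates $y_I$.

Group the permutations into cosets, and consider
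\[
\phi=\sum_{P'}e^{\Psi(PP'\,\cdot\,,\,\omega)},
\]
where $P'$ runs over the permutations of $I$. This function is symmetric in $y_I$, so its Taylor polynomial of degree $K$ at $y_I=0$ is annihilated by $\mathcal D_i$. If one of the points $(PP'y,\omega)$ is good, \eqref{high} bounds the gradient of the Taylor remainder, and
\[
|\mathcal D_i\phi(y)|\le CM^C\Delta^{(K+1)/2}\phi(y).
\]
If all of them are bad, we use $|\mathcal D_i\phi(y)|\le CM^C\sum_{P'}(|\nabla\Psi|e^\Psi\I_{\rm bad})(PP'y,\omega)$. Summing over the cosets and integrating in $\omega$ gives a bound on $|\mathcal D_iF(y)|$ that does not depend on $i$. Consequently,
\[
\int_{\mathcal E}{\rm dist}(\nabla F,\cV_y)\,d\gamma\le CM^CN^{1/2}\big\{\Delta^{(K+1)/2}+E[|\nabla\Psi|\I_{\rm bad}]\big\}.
\]
The exponent $C$ does not depend on $\eta$, so this tends to $0$ when $\eta$ is small enough.
\end{proof}

We now compute the gradient in the remaining directions. The vector $u=u(y)$ lies on the sphere $\dS=\{\sum_iu_i=0,\ \sum_iu_i^2=N\}$. Let $\Pi$ be the orthogonal projection on its tangent space $\{\mathbf 1,u\}^\perp$, and set
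\[
v_k=N^{-1/2}\,\Pi\big(H_{k-1}(u_i)\big)_{i\le N},\qquad 3\le k\le K .
\]
These vectors span the intersection of $\cV_y$ with the tangent space. By Lemma~\ref{lem:mom}, at $y=y(\theta^*)$,
\begin{equation}\label{gram}
v_k\cdot v_l=(k-1)!\,\I_{k=l}+O_\prec(\varrho).
\end{equation}

\begin{lemma}\label{lem:score}
At $(y(\theta^*),\beta,\theta^*)$, we have $s\,v_k\cdot\nabla\Psi=N^{1/2}\chi_k+O_\prec(\varrho^{1/2})$.
\end{lemma}

\begin{proof}
The left side is $O_\prec(N^C)$, so we may work on $\{s\ge1/2\}$. We have $v_k\cdot\nabla=N^{-1/2}D_f$, where
\[
f(w)=H_{k-1}\Big(\frac{w-\bar y}s\Big)-\bar H_{k-1}-\{\bar H_k+(k-1)\bar H_{k-2}\}\frac{w-\bar y}s .
\]
By Lemma~\ref{lem:mom}, $f=H_{k-1}+\sum_{j=0}^{k-1}O_\prec(\varrho)H_j$, and so $wf-f'=H_k+\sum_{j=1}^kO_\prec(\varrho)H_j$. Apply Lemma~\ref{lem:add}(b,c) to each $H_j$, and transfer the bounds to $\theta^*$ by Lemma~\ref{lem:lin}. Since $N^{-1/2}T^{1/2}(1+\varrho\Delta^{-1/2})\le2\varrho$, we obtain
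\[
N^{-1/2}D_fA_{\theta^*}=N^{1/2}\nu_{\theta^*}(wf-f')+O_\prec(\varrho),\qquad N^{-1/2}D_fS\prec\varrho .
\]
By \eqref{Psi}, the second bound gives $N^{-1/2}D_f|\zeta|^2\prec\varrho^{1/2}$. Using \eqref{fluct}, we deduce that
\[
v_k\cdot\nabla\Psi=N^{1/2}\hat\nu_{\theta^*}(wf-f')-W_k+O_\prec(\varrho^{1/2}).
\]
Now $\hat\nu_{\theta^*}(wf)=0$, because $v_k$ is orthogonal to $\mathbf 1$ and $u$, and the formula for $f$ gives $\hat\nu_{\theta^*}(f')=-\bar H_k/s$. Therefore $s\,v_k\cdot\nabla\Psi=N^{1/2}\bar H_k-W_k+O_\prec(\varrho^{1/2})$, and \eqref{Hbar} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Suppose first that $\delta\ge\delta_*$. By \eqref{chi}, $N^{1/2}\chi_k\to c_k^*$, where $c_k^*=0$ in case (i) and $c_k^*=c_k$ in case (ii). Let $\Lambda=0$ in case (i) and $\Lambda=\Lambda_N$ in case (ii). Its gradient on the sphere is $\nabla_\dS\Lambda=\sum_{k=3}^Kc_k^*v_k/(k-1)!$. Consider the tangent vector
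\[
\mathcal R=s\,\Pi\nabla F-F\,\nabla_\dS\Lambda .
\]
Its component orthogonal to $\cV_y$ has norm $s\,{\rm dist}(\nabla F,\cV_y)$. Since $v_k(Py)=Pv_k(y)$, Lemma~\ref{lem:score} and \eqref{gram} give
\[
\int|v_k\cdot\mathcal R|\,d\gamma\le E\big|s\,v_k\cdot\nabla\Psi-v_k\cdot\nabla_\dS\Lambda\big|\to0 .
\]
On the symmetric set where $s\le2$ and the Gram matrix of the $v_k$ is at least the identity, we have $|\mathcal R|\le2\,{\rm dist}(\nabla F,\cV_y)+\sum_k|v_k\cdot\mathcal R|$. The complement of that set is negligible for $y(\theta^*)$, so it contributes $o(1)$ to $\int|\mathcal R|\,d\gamma$. By Lemma~\ref{lem:sym}, $\int|\mathcal R|\,d\gamma\to0$.

Under $\gamma$, the vector $u$ has the uniform law $du$ on $\dS$ and is independent of $(\bar y,s)$. Let $L(u)$ be the average of $F(\bar y\mathbf 1+su)$ over $(\bar y,s)$. Then $L$ is the density, with respect to $\dG_N$, of the sorted vector $u(y(\theta^*))$ on $\{\theta^*\in\Theta\}$. By Lemma~\ref{lem:lin}, $\|\dP_N-L\,\dG_N\|_{TV}\to0$. Moreover, $\nabla_\dS L-L\nabla_\dS\Lambda$ is the average of $\mathcal R$ over $(\bar y,s)$, so
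\begin{equation}\label{key}
\int_\dS|\nabla_\dS L-L\,\nabla_\dS\Lambda|\,du\to0 .
\end{equation}
We use the Maurey-Pisier inequality $\int|f-\int f\,d\gamma|\,d\gamma\le(\pi/2)^{1/2}\int|\nabla f|\,d\gamma$, valid in every dimension \citep{Pisier}. Since $|\nabla(f\circ u)|=|\nabla_\dS f|/s$ and $\int s^{-1}d\gamma\to1$, it implies
\begin{equation}\label{poinc}
\int_\dS\Big|f-\int_\dS f\,du\Big|\,du\le C\int_\dS|\nabla_\dS f|\,du,
\end{equation}
with $C$ independent of $N$.

\emph{Part (i).} Here $\Lambda=0$ and $\int L\,du\to1$. So \eqref{key} and \eqref{poinc} give $\int|L-1|\,du\to0$.

\emph{Part (ii).} The $W_k$ converge jointly to independent $\mathcal N(0,k!)$ variables. By \eqref{Hbar}, $\Lambda$ converges under $L\,du$ to a variable $G\sim\mathcal N(J,J)$. The same expansion for $y=\varepsilon$ shows that it converges to $\mathcal N(0,J)$ under $du$. For $R>0$, put $w_R(x)=\min(e^{-x},e^R)$. Almost everywhere,
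\[
|\nabla_\dS\{Lw_R(\Lambda)\}|\le e^R|\nabla_\dS L-L\nabla_\dS\Lambda|+e^RL\,|\nabla_\dS\Lambda|\,\I_{\Lambda\le-R}.
\]
By \eqref{gram}, \eqref{key} and \eqref{poinc},
\[
\limsup_{T\to\infty}\int_\dS|Lw_R(\Lambda)-Ew_R(G)|\,du\le Ce^R\,{\rm P}(G\le-R).
\]
As $R\to\infty$, the right side tends to $0$ and $Ew_R(G)\to e^{-J/2}$. Since $\Lambda$ is tight under $du$, it follows that $Le^{-\Lambda}\to e^{-J/2}$ in $du$-probability. This is the stated expansion. The assertion on power follows from the Neyman-Pearson lemma and Le Cam's first and third lemmas.

\emph{Part (iii).} Choose $k$ with $c_k\ne0$. By \eqref{chi}, \eqref{Hbar} and Lemma~\ref{lem:lin}, there is $c>0$ such that, for every $\eta>0$, the vector $\tilde u$ satisfies $|\bar H_k|\ge N^{c-1/2}$ and $\max_i|\tilde u_i|\le N^\eta$ with probability tending to one. On that event, integration by parts gives
\[
|\bar H_k|=\Big|\int H_k'\,(F_{\tilde u}-\Phi)\,dw\Big|\le CN^{k\eta-1/2}\,\dT_N(\tilde u)+o(N^{-1}).
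\]
Taking $\eta<c/k$ shows that $\dT_N(\tilde u)\to\infty$ in probability.

Finally, for any $\delta>1$, we have $y_i(\hat\theta)-y_i(\tilde\theta)\prec(\varrho/N)^{1/2}$. Since $s\to1$ in probability and $\max_i|y_i(\tilde\theta)|=O_{\rm P}(N^\eta)$ for every $\eta>0$,
\begin{equation}\label{close}
\max_i|\hat u_i-\tilde u_i|=o_{\rm P}(N^{-1/2}).
\end{equation}
Both $\dT_N$ and $\dV_N^{1/2}$ are $N^{1/2}$-Lipschitz for the maximum norm, so $\dT_N(\hat u)\to\infty$ as well. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{pf:cor}
By Theorem~\ref{thm:main}(i), the sorted vector $\tilde u$ can be coupled so as to equal a vector of law $\dG_N$ with probability tending to one. Sorting does not increase distances in the maximum norm, so \eqref{close} gives the first assertion. The Lipschitz property just noted gives the second.

The least squares residuals have mean zero and are orthogonal to the fitted values. Hence $\hat\sigma_N^2=s^2+\Delta\,\hat\theta^\top\Sigma_N\hat\theta=s^2+O_{\rm P}(\Delta)$. Replacing $s$ by $\hat\sigma_N$ therefore moves the standardized residuals by $O_{\rm P}(N^\eta\Delta)$, uniformly in $i$, for every $\eta>0$. This is $o_{\rm P}(N^{-1/2})$ when $\delta>2$ and $\eta$ is small. \qed

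\begin{thebibliography}{}

\bibitem[A\"it-Sahalia(2002)]{AS}
A\"it-Sahalia, Y. (2002).
\newblock Maximum likelihood estimation of discretely sampled diffusions: a closed-form approximation approach.
\newblock {\em Econometrica}, 70:223--262.

\bibitem[Dehling et~al.(2010)]{DFK}
Dehling, H., Franke, B., and Kott, T. (2010).
\newblock Drift estimation for a periodic mean reversion process.
\newblock {\em Statistical Inference for Stochastic Processes}, 13:175--192.

\bibitem[Hairer and Mattingly(2011)]{HM}
Hairer, M. and Mattingly, J.~C. (2011).
\newblock Yet another look at Harris' ergodic theorem for Markov chains.
\newblock In {\em Seminar on Stochastic Analysis, Random Fields and Applications VI}, pages 109--117. Birkh\"auser, Basel.

\bibitem[Han and Niles-Weed(2024)]{HNW}
Han, Y. and Niles-Weed, J. (2024).
\newblock Approximate independence of permutation mixtures.
\newblock arXiv:2408.09341.

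\bibitem[Lee and Masuda(2010)]{LM}
Lee, S. and Masuda, H. (2010).
\newblock Jarque-Bera normality test for the driving L\'evy process of a discretely observed univariate SDE.
\newblock {\em Statistical Inference for Stochastic Processes}, 13:147--161.

\bibitem[Lee and Wee(2008)]{LW}
Lee, S. and Wee, I.-S. (2008).
\newblock Residual empirical process for diffusion processes.
\newblock {\em Journal of the Korean Mathematical Society}, 45:683--693.

\bibitem[Lockhart(2016)]{Lockhart}
Lockhart, R.~A. (2016).
\newblock Inefficient best invariant tests.
\newblock arXiv:1608.05994.

\bibitem[Lyu et~al.(2025)]{LNR}
Lyu, Y., Nasri, B.~R., and R\'emillard, B.~N. (2025).
\newblock Sequential change-point detection for generalized Ornstein-Uhlenbeck processes.
\newblock arXiv:2512.22412.

\bibitem[Masuda et~al.(2011)]{MNN}
Masuda, H., Negri, I., and Nishiyama, Y. (2011).
\newblock Goodness-of-fit test for ergodic diffusions by discrete-time observations: an innovation martingale approach.
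\newblock {\em Journal of Nonparametric Statistics}, 23:237--254.

\bibitem[Pisier(1986)]{Pisier}
Pisier, G. (1986).
\newblock Probabilistic methods in the geometry of Banach spaces.
\newblock In {\em Probability and Analysis}, Lecture Notes in Mathematics 1206, pages 167--241. Springer, Berlin.

\end{thebibliography}
\end{document}
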